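\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\lwr}{\mathsf{LWR}}
\DeclareMathOperator*{\ex}{\mathbb{E}}
\DeclareMathOperator*{\pr}{\mathbb{P}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\thres}{thres}
\DeclareMathOperator{\unif}{Unif}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\dist}{dist}

\title{A Short Proof of Noise-Free Statistical Query Hardness\\ for Two-Hidden-Layer Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

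\begin{document}
\maketitle

\begin{abstract}
We give a one-page, self-contained proof of the theorem of Chen, Gollakota, Klivans and Meka \cite{CGKM22} that statistical query (SQ) algorithms cannot efficiently learn two-hidden-layer ReLU networks from noise-free Gaussian data. The proof also improves their bound: networks with $4d$ hidden units require $2^{\Omega(d)}\tau^2$ queries of any tolerance $\tau$, even for constant squared loss.

The hard functions are parities whose coefficients are random real numbers modulo $2$. Their labels at two typical inputs are exactly independent, so one second-moment calculation suffices and no reduction from a Boolean problem is needed. A separate appendix uses a finite-difference identity to recover the original bound with integer weights, along with the hardness result based on Learning with Rounding.
\end{abstract}

\section{Introduction}

Let $f:\R^d\to\R$ be an unknown ReLU network with polynomially many units and polynomially bounded weights. A learner has access to the distribution of $(z,f(z))$, where $z$ is a standard Gaussian vector, and must find some $\widehat f$ with small squared loss $\ex[(\widehat f(z)-f(z))^2]$. The labels carry no noise. This makes lower bounds in the statistical query (SQ) model delicate, since a query may inspect every digit of a real-valued label.

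Early SQ lower bounds for this problem therefore restricted the queries to be Lipschitz \cite{SVWX17} or correlational \cite{GGJ20,DKKZ20}. The main theorem of Chen, Gollakota, Klivans and Meka \cite[Theorems 1.1 and 4.1]{CGKM22} handles all bounded queries. It says that for every fixed $\alpha\in(0,1)$, learning $\poly(d)$-sized two-hidden-layer networks to a small enough loss $1/\poly(d)$ requires
\begin{equation}\label{eq:cgkm}
\Omega\Big(2^{2^{(\log d)^\alpha}}\tau^2\Big)\ \text{ queries whenever the tolerance satisfies }\ \tau\ge 2^{-(\log d)^{2-\alpha}}.
\end{equation}
Their proof transfers a hard discrete problem to Gaussian space by a depth-saving version of the Daniely--Vardi lift \cite{DV21}. It needs a truncated inclusion--exclusion formula over partial assignments, several binomial identities, a simulation of the SQ oracle, a discrete SQ lower bound, and padding. We ask:
\begin{center}
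\emph{Can the lower bound be proved directly over Gaussian inputs, with no lift?}
\end{center}
It can, and the direct proof gives better parameters (Table~\ref{tab:summary}).

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c||c|c|c|c}
Reference & Size & Loss & Tolerance & Queries\\
\hline\hline
\cite{CGKM22} & $\poly(d)$ & $1/\poly(d)$ & $\tau\ge 2^{-(\log d)^{2-\alpha}}$ & $\Omega(2^{2^{(\log d)^\alpha}}\tau^2)$\\
\hline
Theorem~\ref{thm:main} & $4d$ & $1/16$ & any $\tau>0$ & $\Omega(e^{d/13}\tau^2)$
\end{tabular}
\caption{General SQ lower bounds for two hidden layers, with Gaussian inputs and exact labels.}
\label{tab:summary}
\end{table}

\paragraph{SQ Lower Bound} The following statement contains \eqref{eq:cgkm} for every $\alpha$. Its entire proof is in Section~\ref{sec:sq}.

\begin{theorem}[Informal, see Theorem~\ref{thm:main}]\label{thm:informal}
To learn two-hidden-layer ReLU networks of size $O(d)$ over Gaussian inputs to squared loss $1/16$, an SQ algorithm with tolerance $\tau$ needs $2^{\Omega(d)}\tau^2$ queries.
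\end{theorem}

\paragraph{Integer Weights and Cryptographic Lower Bound} As in \cite{CGKM22}, networks have real weights, and our hard family is a continuum. The lift of \cite{CGKM22} provides two things beyond the statement \eqref{eq:cgkm}: a finite hard family, and hardness for all efficient learners under the Learning with Rounding ($\lwr$) assumption. Appendix~\ref{app:lift}, which is not used for Theorem~\ref{thm:informal}, gives short proofs of these too.

\begin{theorem}[Informal, see Theorems~\ref{thm:integer} and~\ref{thm:lwr}]
The bound \eqref{eq:cgkm} holds at constant loss for a finite family of networks with integer weights. A polynomial-time learner for two-hidden-layer networks that achieves small constant loss would solve $\lwr$ with polynomial modulus in quasipolynomial time.
\end{theorem}

\subsection{Discussion and Related Work}

\paragraph{Hardness from periodic functions.} A periodic function of a linear form is a familiar hard target. Such functions were used against Lipschitz queries by Song, Vempala, Wilmes and Xie \cite{SVWX17}, against gradient methods by Shamir \cite{Sha18}, and for lattice-based hardness with noisy labels in \cite{SZB21,LZZ24}. Our use of a wave built from ReLUs comes from this line of work.

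The closest later result that we know is due to Diakonikolas, Kane, Ren and Sun \cite{DKRS23}. They draw a hidden direction from a continuous distribution and prove a general SQ lower bound for cosine neurons that does not depend on the noise level. We expect their method to apply to a truncated triangle wave as well, and hence even to one hidden layer. We therefore claim no priority for the observation that a continuous secret can remove the need for noise. Their proof rests on a general theorem about non-Gaussian component analysis, which uses Hermite expansions and truncation, and on moment estimates for discrete Gaussians. Our contribution is to clip the inputs in the first layer. This makes the relevant independence exact and leaves nothing analytic to estimate.

\paragraph{Pairwise independence.} Deriving SQ hardness from pairwise independent labels by a variance bound is a known argument. It appears in \cite[Appendix C]{CGKM22}, where it is credited to Bogdanov (see also \cite[\S7.7]{BR17}) and applied to the discrete functions before they are lifted. It is reused in \cite{KWW24}, and Takhanov \cite{Tak25} uses approximate pairwise independence to bound the variance of gradients for high-frequency targets. We apply the argument to the networks themselves and give it in full. Our independence step is the textbook proof that random subset sums are pairwise independent, with $\R/2\Z$ in place of $\Z/2\Z$.

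\paragraph{SQ lower bounds for real-valued functions.} Vempala and Wilmes \cite[Proposition 4.1]{VW19} showed that a finite family whose members almost never agree can be learned with few general queries, because one exact label identifies the target. The number of queries grows with the cardinality of the family, so this does not obstruct a lower bound for a continuum. It does mean that one should not expect our family to stay hard after its weights are rounded. This is why the appendix uses a different construction for integer weights. We do not revisit the label query bound of \cite{CGKM22}, which already follows quickly from the original lift of \cite{DV21}.

\paragraph{Open question.} Does a bound of $2^{\Omega(d)}\tau^2$ hold for two-hidden-layer networks whose weights are polynomially bounded integers?

\subsection{Technical Overview}

\paragraph{Why a lift was needed.} A parity on $\{0,1\}^d$ can be written as $\Lambda(w\cdot x)$, where $w\in\{0,1\}^d$ and $\Lambda$ is a triangle wave of period $2$. To run it on a Gaussian input, one would first round each coordinate to a bit. A ReLU layer is continuous, so some coordinates receive fractional values, and the label then reveals their coefficients. The lifts of \cite{DV21,CGKM22} suppress the label on these inputs. Doing this within two hidden layers is the difficult part of \cite{CGKM22}.

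\paragraph{Real coefficients.} We keep the fractional coordinates and instead draw each $w_j$ uniformly from $[0,2]$. Take two independent inputs $z,z'$. Except with exponentially small probability, some coordinate $j$ is rounded to exactly $1$ in $z$ and to exactly $0$ in $z'$. Then $w_j$ has no effect on the label of $z'$. For $z$, it makes the weighted sum uniform modulo $2$, whatever the other coordinates contribute. The two labels are therefore independent.

\section{Preliminaries}

\subsection{Notation}

We write $\calN_d$ for the standard Gaussian on $\R^d$ and $[d]$ for $\{1,\dots,d\}$. Logarithms are to base $2$. Functions of one variable act on vectors coordinatewise. A two-hidden-layer network is a map
\[
z\mapsto W_2\relu\big(W_1\relu(W_0z+b_0)+b_1\big)+b_2
\]
with real weights $W_i$ and biases $b_i$, where $\relu(t)=\max\{t,0\}$. Its size is its number of hidden units. Calling a network $\poly(d)$-sized also means that its weights and biases have magnitude at most $\poly(d)$. The \emph{clipping function}
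\[
\kappa(t)=\relu(t)-\relu(t-1)
\]
is $1$-Lipschitz. It equals $0$ for $t\le0$, equals $t$ on $[0,1]$, and equals $1$ for $t\ge1$.

\subsection{Learning model}

In the SQ model \cite{Kea98}, a query is any measurable $\phi:\R^d\times\R\to[-1,1]$. For a target $f$, an oracle of tolerance $\tau$ may return any number within $\tau$ of
\[
\phi[f]=\ex_{z\sim\calN_d}\phi(z,f(z)).
\]
A learner makes at most $Q$ queries and outputs a hypothesis $\widehat f:\R^d\to\R$, which need not be a network. The learner may be adaptive, randomized and computationally unbounded. It \emph{learns $\calC$ to loss $\varepsilon$} if, for every $f\in\calC$ and every such oracle, $\ex[(\widehat f(z)-f(z))^2]\le\varepsilon$ with probability at least $2/3$. If $\widehat f$ is itself randomized, squared errors are averaged over its coins throughout.

\section{Statistical Query Lower Bound}\label{sec:sq}

\begin{theorem}\label{thm:main}
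There is a class $\calC$ of two-hidden-layer ReLU networks from $\R^d$ to $[0,1]$, of size $4d$, with weights in $[-2,2]$ and biases in $[-2d,0]$, such that the following holds for every $\tau>0$. If an SQ algorithm learns $\calC$ over $\calN_d$ to loss $1/16$ with $Q$ queries of tolerance $\tau$, then
\[
Q\ \ge\ \big(\tfrac16e^{d/13}-48^2\big)\tau^2 .
\]
\end{theorem}

Since $2^{(\log d)^\alpha}=o(d)$ for every $\alpha<1$, this implies \eqref{eq:cgkm}.

Let $\Lambda(t)=\dist(t,2\Z)$ be the triangle wave with period $2$ and range $[0,1]$. The class $\calC$ consists of the functions
\[
f_w(z)=\Lambda\Big(\sum_{j=1}^d w_j\,\kappa(z_j)\Big),\qquad w\in[0,2]^d .
\]
The inner sum is a linear combination of $2d$ ReLUs and always lies in $[0,2d]$. On that interval,
\[
\Lambda(t)=\relu(t)+2\sum_{k=1}^{2d-1}(-1)^k\relu(t-k).
\]
So $f_w$ is a network of the stated form.

Let $w\sim\unif[0,2]^d$, $u\sim\unif[0,1]$ and $z,z'\sim\calN_d$ be independent. For a query $\phi$, let $\overline\phi=\ex\phi(z,u)$ be its value on random labels.

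\begin{lemma}\label{lem:var}
Every query $\phi$ satisfies $\ex_w\big[(\phi[f_w]-\overline\phi)^2\big]\le4e^{-d/13}$.
\end{lemma}

\begin{proof}
Put $g(z,y)=\phi(z,y)-\ex_u\phi(z,u)$. Then $|g|\le2$ and $\phi[f_w]-\overline\phi=\ex_z g(z,f_w(z))$. By Fubini's theorem,
\[
\ex_w\big[(\phi[f_w]-\overline\phi)^2\big]=\ex_{z,z'}\ \ex_w\big[g(z,f_w(z))\,g(z',f_w(z'))\big].
\]
Suppose some coordinate $j$ has $z_j\ge1$ and $z'_j\le0$, and fix all $w_i$ with $i\ne j$. Then $f_w(z')$ is fixed, while $f_w(z)=\Lambda(w_j+c)$ for a constant $c$. As $w_j$ is uniform over a full period of $\Lambda$, the label $f_w(z)$ is uniform on $[0,1]$. Since $\ex_u g(z,u)=0$, the inner expectation vanishes.

Each coordinate has this property independently, with probability $\frac12\pr[z_1\ge1]>0.079>\frac1{13}$. So with probability at most $e^{-d/13}$ there is no such $j$, and in that case the inner expectation is at most $4$.
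\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the target $f_w$, let the oracle answer $\overline\phi$ whenever this is within $\tau$ of $\phi[f_w]$, and answer $\phi[f_w]$ otherwise. Fix the learner's coins. Let $\phi_1,\dots,\phi_Q$ and $\widehat f$ be the queries and hypothesis that it produces when every query $\phi$ is answered by $\overline\phi$. These do not depend on $w$. Define one more query,
\[
\ell(z,y)=\big(\kappa(\widehat f(z))-\kappa(y)\big)^2 .
\]
Since $\kappa$ is $1$-Lipschitz, the loss of $\widehat f$ on $f_w$ is at least $\ell[f_w]$. Since $u$ is independent of $\widehat f(z)$, we have $\overline\ell\ge\var(u)=\frac1{12}$.

If $|\phi_i[f_w]-\overline{\phi_i}|\le\tau$ for all $i$, the learner outputs $\widehat f$. If also $|\ell[f_w]-\overline\ell|<\frac1{48}$, its loss exceeds $\frac1{12}-\frac1{48}=\frac1{16}$. By Lemma~\ref{lem:var}, Markov's inequality and a union bound,
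\begin{equation}\label{eq:success}
\pr_w\big[\text{the learner achieves loss at most }\tfrac1{16}\big]\le4e^{-d/13}\Big(\frac Q{\tau^2}+48^2\Big).
\end{equation}
Averaged over the coins, the left side is at least $2/3$. Rearranging proves the theorem.
\end{proof}

\begin{remark}[Weak learning]
For loss $\frac1{12}-\gamma$, the same proof gives \eqref{eq:success} with $\gamma^{-2}$ in place of $48^2$. The constant predictor $\frac12$ has average loss $\frac1{12}$, so beating it by $1/\poly(d)$ already takes $\Omega(e^{d/13}\tau^2)$ queries.
\end{remark}

\begin{remark}[Other distributions]
Take any product distribution with thresholds $a_j<b_j$ such that $\pr[z_j\le a_j]\pr[z_j\ge b_j]\ge p$ for all $j$. Replacing $\kappa(z_j)$ by $\kappa\big(\frac{z_j-a_j}{b_j-a_j}\big)$ gives the same bound with $e^{pd}$ in place of $e^{d/13}$. The networks are $\poly(d)$-sized as long as $|a_j|$ and $1/(b_j-a_j)$ are at most $\poly(d)$.
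\end{remark}

\appendix

\section{The Compressed Lift via Finite Differences}\label{app:lift}

The proof of the main theorem is complete. This appendix reproves the lift of \cite{CGKM22} and its two applications. The rounding and flagging networks $N_1,N_2$ come from \cite{DV21,CGKM22}. The overall architecture, and the idea of truncating an inclusion--exclusion sum, come from \cite{CGKM22}. The new ingredient is formula \eqref{eq:gadget}, which replaces their Lemmas 3.9 and 3.10 and their Appendix B.

Let $n,m,q\ge2$ be integers with $q\le\poly(n)$, and identify $\Z_q$ with $\{0,\dots,q-1\}$. Let $\theta_1<\dots<\theta_{q-1}$ cut $\R$ into $q$ intervals of equal Gaussian mass, and put $\thres(t)=|\{k:\theta_k<t\}|$. Then $\thres(z)$ is uniform on $\Z_q^n$ when $z\sim\calN_n$.

Following \cite{CGKM22}, call $f=\sigma\circ h$ \emph{compressible with $L$ hidden layers} if $h$ is a $\poly(n)$-sized network with $L-1$ hidden layers, $h$ maps $\Z_q^n$ into a set $T$ of integers of magnitude at most $\poly(n)$, and $\sigma:T\to[0,1]$. Both applications have $L=1$ and $h(x)=w\cdot x$.

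\begin{theorem}\label{thm:lift}
There is a function $G:\R^n\to\R$, depending only on $n,m,q$ and computable in time $n^{O(m)}$, with the following property. For every compressible $f$ with $L$ hidden layers there is a network $F$ with $L+1$ hidden layers, and with size, weights and biases bounded by $n^{O(m)}$, such that for $z\sim\calN_n$,
\[
\pr[G(z)\ne1]\le n^{-m}\qquad\text{and}\qquad\pr\big[F(z)\ne G(z)f(\thres(z))\big]\le n^{-m(m+1)}.
\]
If $q=2$ and $f$ is a parity, then the weights and biases of $F$ are integers.
\end{theorem}

\begin{lemma}\label{lem:gadget}
There is a one-hidden-layer network $N(s;t)$ on $\R^n\times\R$, of size at most $(2n+2)^m$ and with integer weights and biases in $[-m,m]$, such that for $s\in[0,1]^n$:
\begin{enumerate}[label=(\alph*),nosep]
\item $N(s;t)=0$ if $|t|\ge1$;
\item $N(s;t)=0$ for all $t$ if $s$ has at most $m$ nonzero entries and one of them equals $1$;
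\item $N(0;0)=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Define difference operators by $(D_a\psi)(v)=\psi(v)-\psi(v-a)$. They commute, and $D_0=0$. Set
\begin{equation}\label{eq:gadget}
N(s;t)=\sum_{A\subseteq[n],\ |A|\le m}(-1)^{|A|}\Big(D_1^{m-|A|}\prod_{j\in A}D_{s_j}\,\relu\Big)(1+mt).
\end{equation}
There are at most $(n+1)^m$ summands. Each expands into $2^m$ signed ReLUs of affine functions of $(s,t)$ with integer coefficients in $[-m,m]$.

Each summand is an $m$-fold difference that evaluates $\relu$ only on $[1+mt-m,\,1+mt]$. If $|t|\ge1$, then $\relu$ is affine on this interval, and (a) follows because $m\ge2$.

Now suppose the support $B$ of $s$ has at most $m$ elements. Only sets $A\subseteq B$ contribute to \eqref{eq:gadget}, so the operator applied to $\relu$ factors as
\[
D_1^{m-|B|}\prod_{j\in B}(D_1-D_{s_j}).
\]
This vanishes if some $s_j=1$, which is (b). Finally, $N(0;0)=\sum_{k=0}^m(-1)^k\binom mk\relu(1-k)=1$.
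\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lift}]
Let $\delta=1/(2qn^{m+1})$. For $t\in\R$ write $v_k=(t-\theta_k)/\delta$, and define
\[
N_1(t)=\sum_{k=1}^{q-1}\kappa(v_k),\qquad N_2(t)=\sum_{k=1}^{q-1}\big(\kappa(v_k+1)-\kappa(v_k-1)\big).
\]
The $k$th term of $N_2$ is a trapezoid that equals $1$ on $[\theta_k,\theta_k+\delta]$ and vanishes outside $(\theta_k-\delta,\theta_k+2\delta)$. The Gaussian density is below $\frac12$, so consecutive $\theta_k$ are more than $2/q$ apart. Hence these supports are disjoint and have total mass at most $\frac32q\delta\le n^{-m-1}$. In particular $N_2$ takes values in $[0,1]$, and $N_1(t)=\thres(t)$ whenever $N_2(t)\ne1$.

With $s=N_2(z)\in[0,1]^n$, put
\[
G(z)=N(s;0),\qquad F(z)=\sum_{k\in T}\sigma(k)\,N\big(s;\ h(N_1(z))-k\big).
\]
The first $L$ hidden layers compute $h(N_1(z))$ and $s$, since the nonnegative vector $s$ passes through further ReLUs unchanged. The network $N$ adds one layer. The bounds on size, weights and biases follow from Lemma~\ref{lem:gadget} and $1/\delta=n^{O(m)}$. For a parity, $\theta_1=0$ and all parameters are integers.

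Suppose $s$ has at most $m$ nonzero entries. If one of them equals $1$, then $F(z)=G(z)=0$ by (b). Otherwise $N_1(z)=\thres(z)$, and by (a) only the term $k=h(\thres(z))$ survives. In both cases $F(z)=G(z)f(\thres(z))$. The probability of more than $m$ nonzero entries is at most $\binom n{m+1}n^{-(m+1)^2}\le n^{-m(m+1)}$. Finally, $s=0$ with probability at least $1-n^{-m}$, and then $G(z)=1$ by (c).
\end{proof}

Below we regard $F$, $G$ and $\thres$ as functions on $\R^d$, $d\ge n$, that read only the first $n$ coordinates.

\subsection{SQ lower bound with integer weights}

\begin{theorem}\label{thm:integer}
Fix $\alpha\in(0,1)$. The bound \eqref{eq:cgkm} holds, at loss $1/16$, for a class of at most $2^d$ two-hidden-layer networks that are $\poly(d)$-sized and have integer weights and biases.
\end{theorem}

\begin{proof}
Let $d$ be large, and take $q=2$, $n=3\lceil2^{(\log d)^\alpha}\rceil$ and $m=\lceil(\log d)^{1-\alpha}\rceil$. Then $n\le d\le n^m\le d^2$ and $d^{-m}\le\tau$. For uniform $w\in\{0,1\}^n$, let $F_w$ be the $\poly(d)$-sized lift of the parity $\chi_w(x)=w\cdot x\bmod2$, and let $H_w(z)=G(z)\chi_w(\thres(z))$. Every query satisfies
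\[
|\phi[F_w]-\phi[H_w]|\le2d^{-m-1}\le\min\{\tau/2,\,1/16\}.
\]

Let $u$ now be a uniform bit, and redefine $\overline\phi=\ex\phi(z,G(z)u)$. If $z_j>0\ge z'_j$ for some $j\le n$, then flipping $w_j$ flips $\chi_w(\thres(z))$ and preserves $\chi_w(\thres(z'))$. There is no such $j$ with probability $(3/4)^n$. The calculation in Lemma~\ref{lem:var}, applied to the query $(z,b)\mapsto\phi(z,G(z)b)$, therefore gives
\[
\ex_w\big[(\phi[H_w]-\overline\phi)^2\big]\le4(3/4)^n .
\]
Define the oracle, $\phi_1,\dots,\phi_Q$ and $\ell$ as in the proof of Theorem~\ref{thm:main}, with target $F_w$. Here $\overline\ell\ge\frac14\pr[G(z)=1]\ge\frac3{16}$. So the learner's loss exceeds $\frac1{16}$ if $|\phi_i[H_w]-\overline{\phi_i}|\le\tau/2$ for all $i$ and $|\ell[H_w]-\overline\ell|<\frac1{16}$. It follows that
\[
\frac23\le4\Big(\frac34\Big)^n\Big(\frac{4Q}{\tau^2}+16^2\Big).
\]
Since $(4/3)^3>2$, we have $(4/3)^n\ge2^{2^{(\log d)^\alpha}}$, which gives \eqref{eq:cgkm}.
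\end{proof}

\subsection{Cryptographic hardness based on LWR}

Let $2\le p<q\le\poly(n)$ and $\sigma(k)=\frac1p(\lfloor pk/q\rceil\bmod p)$, where $\lfloor\cdot\rceil$ rounds to the nearest integer. In the problem $\lwr_{n,p,q}$ \cite{BPR12} one receives examples $(x,y)$ with $x$ uniform in $\Z_q^n$. The task is to decide whether $y=\sigma(w\cdot x)$ for a random secret $w\in\Z_q^n$, or $y$ is independent of $x$ and uniform on $\{0,\frac1p,\dots,\frac{p-1}p\}$. As in \cite{CGKM22}, reductions may sample Gaussians and compute with real numbers, and an efficient learner outputs an efficiently evaluable hypothesis.

\begin{theorem}\label{thm:lwr}
Let $m=m(n)\to\infty$ be efficiently computable and let $d=n^m$. Suppose $\poly(d)$-sized two-hidden-layer networks can be learned from random examples over $\calN_d$ to loss $1/20$ in time $\poly(d)$. Then $\lwr_{n,p,q}$ can be solved in time $\poly(d)$.
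\end{theorem}

Taking $m=\lceil\log^cn\rceil$ recovers \cite[Theorem 5.1]{CGKM22}, with constant loss in place of $1/\poly(d)$.

\begin{proof}
For each example $(x,y)$, draw $z\sim\calN_d$ conditioned on $\thres(z)=x$, so that $z$ is marginally standard Gaussian. Run the learner on the pairs $(z,G(z)y)$ to obtain $\widehat f$, using the value $0$ whenever the learner or its hypothesis exceeds its time bound. Then estimate $\mu=\ex[(\kappa(\widehat f(z))-y)^2]$ from $n$ fresh examples.

In the $\lwr$ case, let $F$ be the lift of $x\mapsto\sigma(w\cdot x)$, which is $\poly(d)$-sized. Each training label differs from $F(z)$ with probability at most $d^{-m-1}$, so all $\poly(d)$ of them agree with $F$ with probability $1-o(1)$. Also $\pr[F(z)\ne y]\le2/d$. Hence $\mu\le\frac1{20}+\frac2d$ with probability at least $\frac23-o(1)$.

In the random case, a fresh $y$ is independent of $\widehat f(z)$, so $\mu\ge\var(y)=(1-p^{-2})/12\ge\frac1{16}$. By Chebyshev's inequality, comparing the estimate with $\frac1{18}$ distinguishes the two cases with advantage $\frac23-o(1)$.
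\end{proof}

\end{document}
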